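# How Many Times Can the Optimal Learning Rate Surge? Sharp Limits of One-Step Batch Size Scaling

Claude

*Autonomous unpublished manuscript*

## Abstract

Li et al. derived a surge law for Adam-style optimizers: as the batch size grows, the optimal learning rate rises to one peak and then falls. We determine how far this law can be extended in their model, which optimizes one step on a quadratic loss under independent Gaussian gradient noise. Our results concern the worst case over strongly convex problems as the dimension $d$ grows. They cover the sign update, and also Adam without a stabilizer when its moments are formed from a fixed number of gradients at one point.

First, let $\delta$ be the largest squared signal-to-noise ratio of a mini-batch gradient coordinate. The law is accurate for $\delta\ll d^{-1/3}$, and the stated condition $\delta\ll1$ does not suffice. A $k$-th surge becomes possible at $\delta\asymp d^{-1/(2k-1)}$.

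Second, on a fixed range of batch sizes the maximum number of surges is $(\gamma+o(1))\ln d$, where $\gamma$ is an explicit ratio of elliptic integrals. This is also the threshold number of batch sizes at which the law must be tested to exclude an overestimate by a power of $d$.

Third, we find the exact worst-case exponent for extrapolation. The law can hold with vanishing relative error on a whole range and still overestimate the optimal learning rate by more than $d^{2/3}$ after one further doubling of the batch size.

## 1 Introduction

Learning rates are often tuned at a few batch sizes and carried to others by a formula. For SGD, McCandlish et al. [1] justified this by maximizing the expected improvement of one step on a quadratic loss. They obtained

$$\epsilon_{opt}(B)=\frac{\epsilon_{max}}{1+\mathcal B_{noise}/B}.\tag{1}$$

In that model Eq 1 is exact in every dimension, so two measurements determine the curve.

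Li et al. [2] applied the same criterion to the sign update, as a proxy for Adam [3]. For batches in which every gradient coordinate is dominated by noise, they obtained the surge law

$$\epsilon_0(B)=\frac{2\epsilon_{max}}{\sqrt{\mathcal B_{noise}/B}+\sqrt{B/\mathcal B_{noise}}}.\tag{2}$$

They also computed the limit $B\to\infty$ and sketched a curve with a single surge between the two regimes. This leaves three questions. When is Eq 2 accurate? Which shapes can the exact curve take? How much does a good fit at some batch sizes imply about others?

We answer each question with matching upper and lower bounds, in the one-step Gaussian model and asymptotically in the dimension $d$. The range of validity of Eq 2 shrinks as $d^{-1/3}$. If the batch size varies by a fixed factor $R$, the maximum number of surges is asymptotic to $\gamma\ln d$, where

$$\gamma\approx\frac{\ln(8R)}{\pi^2}\ \text{ for the sign update},\qquad \gamma\approx\frac{\ln(4R)}{\pi^2}\ \text{ for Adam}$$

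when $R$ is large. If Eq 2 fits on a wide range ending at $B_1$, its worst overestimate at a batch size $B>B_1$ is roughly

$$d^{\frac2\pi\arccos(B_1/B)}.$$

The last two results have a common source. The optimal learning rate is governed by an analytic function of the batch size, whose size on compact subsets of a half-plane is $O(\sqrt d)$. We show that the extremal functions for this constraint can be realized by quadratic losses. Classical approximation theory then supplies the constants.

## 2 Theorems

### 2.1 Batch Size and Optimal Learning Rate

A *problem* in dimension $d$ consists of a positive definite matrix $H$, a gradient $\mu\ne0$ and noise levels $\sigma_i>0$. The loss is $L(\theta)=\mu^T\theta+\frac12\theta^TH\theta$. At $\theta=0$, a mini-batch gradient has independent coordinates $\mathcal N(\mu_i,\sigma_i^2/B)$. Put $r_i=\mu_i/\sigma_i$.

We treat $B>0$ as real. Multiplying $\sigma$ by a constant rescales $B$, so the examples below can be placed at large integer batch sizes.

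Given $t$ independent mini-batch gradients $G_1,\dots,G_t$ at $\theta=0$, the update direction is

$$V_i=\frac{\sum_{\tau=1}^t a_\tau G_{\tau,i}}{\big(\sum_{\tau=1}^t b_\tau G_{\tau,i}^2\big)^{1/2}},\qquad a_\tau\ge0,\quad b_\tau>0,\quad \sum a_\tau=\sum b_\tau=1.\tag{3}$$

The case $t=1$ is the *sign update* analyzed in [2]. We call the case $t\ge2$ *Adam*. Bias-corrected Adam with zero stabilizer has $a_\tau\propto\beta_1^{t-\tau}$ and $b_\tau\propto\beta_2^{t-\tau}$. Throughout, $t$ and the weights are fixed, and constants may depend on them.

The step $-\epsilon V$ lowers the expected loss by $\epsilon N-\frac12\epsilon^2D$, where

$$N(B)=\mu^T\mathbb E[V],\qquad D(B)=\mathbb E[V^THV].$$

Hence $\epsilon_{opt}=N/D$, and any learning rate above $2\epsilon_{opt}$ increases the expected loss. Independence gives

$$D=\|F\|^2+Q,\qquad F=H^{1/2}\mathbb E[V],\qquad Q=\sum_iH_{ii}\operatorname{Var}V_i.\tag{4}$$

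Write $\mathbb E[V_i]=\mathcal E(\sqrt B r_i)$ and $\operatorname{Var}V_i=v(\sqrt Br_i)$, and put $c_0=\mathcal E'(0)$. Appendix A gives the properties of these functions that we need. The small-batch prediction is

$$\epsilon_{lin}(B)=\frac{c_0\sqrt B\sum_i\mu_ir_i}{v(0)\operatorname{tr}H+c_0^2B\sum_{i\ne j}H_{ij}r_ir_j}.\tag{5}$$

For the sign update, $c_0=\sqrt{2/\pi}$ and $v(0)=1$. Eq 5 is then the formula of [2, Theorem 3], and it has the form of Eq 2 when the off-diagonal sum is positive. That theorem assumes that

$$\delta(B)=B\max_i r_i^2$$

is small.

**Definition.** A problem has $k$ *surges* in an interval if there are a level $a>0$ and points $x_0<y_1<x_1<\dots<y_k<x_k$ in the interval such that $\epsilon_{opt}(x_j)\le a$ and $\epsilon_{opt}(y_j)\ge3a$ for all $j$.

**Theorem 1.**

(a) *There are $c,C>0$ such that, for every problem and every $B$ for which $\delta=\delta(B)$ satisfies $\delta+\sqrt{d\delta^3}\le c$,*

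$$\left|\frac{\epsilon_{opt}(B)}{\epsilon_{lin}(B)}-1\right|\le C\big(\delta+\sqrt{d\delta^3}\big).$$

(b) *Fix $k\ge1$ and a positive sequence $\delta_d\to0$. Consider the interval $\{B:\delta(B)\le\delta_d\}$. For all large $d$:*

- *If $d\delta_d^{2k-1}\to0$, no problem has $k$ surges there.*
- *If $d\delta_d^{2k-1}\to\infty$, some problem has $k$ surges there, even with the factor 3 replaced by any fixed constant.*

Appendix B contains the proof. A curve with two arbitrarily high surges cannot stay within a constant factor of a unimodal curve. The case $k=2$ therefore shows that the threshold $d^{-1/3}$ in part (a) cannot be improved by refitting the parameters, or by using any other unimodal formula.

### 2.2 The Number of Surges

We now drop the small-batch condition. Measure batch sizes in units of the smallest one considered, so that they range over $I=[1,R]$ with $R>1$ fixed. Put

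$$z_0=\begin{cases}1/2&\text{for the sign update},\\0&\text{for Adam},\end{cases}\qquad \Pi=\{z\in\mathbb C:\operatorname{Re}z>z_0\}.$$

The first lemma restricts the curves that can occur.

**Lemma 2.** *The functions $F,N,Q$ extend holomorphically to $\Pi$. On each compact subset of $\Pi$, with $C$ independent of $d$ and of the problem,*

$$\|F(z)\|^2\le Cd\,D(1),\qquad |N(z)|\le CN(1),$$

*and $N(z)\ge N(1)/C$ for real $z$. For Adam, also $|Q(z)|\le CQ(1)$. For the sign update, $Q$ is nonincreasing and $N$ is nondecreasing on the positive real axis.*

The second lemma provides matching examples.

**Lemma 3.** *Fix a surge law $\epsilon_0$ as in Eq 2, and numbers $R'>1$, $\nu>0$ and $\eta\in(0,1)$. There is a positive continuous function $w$ on $[1,R']$ with the following property. For every Blaschke product*

$$\Phi(z)=\prod_{j=1}^n\frac{z-\zeta_j}{z+\zeta_j-2z_0},\qquad \zeta_j\in[1,R'],\quad n\le\nu\ln d,$$

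*some problem in dimension $d$ satisfies*

$$\epsilon_{opt}(B)=(1+o(1))\,\frac{\epsilon_0(B)}{1+d^{1-\eta}w(B)\Phi(B)^2}.\tag{6}$$

*The error tends to zero as $d\to\infty$, uniformly in $\Phi$ and in $B\in[1,R']$.*

These lemmas are proved in Appendices C and D. To state their consequences, let

$$J(\phi,\kappa)=\int_0^\phi\frac{dx}{\sqrt{1-\kappa^2\sin^2x}},\qquad K(\kappa)=J(\pi/2,\kappa),$$

and set

$$\kappa=\frac{1-z_0}{R-z_0},\qquad \gamma=\frac{K(\sqrt{1-\kappa^2})}{2\pi K(\kappa)}.\tag{7}$$

As $R\to\infty$, we have $\gamma=\pi^{-2}\ln(4/\kappa)+o(1)$.

**Theorem 4.** *For fixed $R>1$, the maximum number of surges in $[1,R]$ over all problems in dimension $d$ is $(\gamma+o(1))\ln d$.*

Appendix F gives the proof, using classical facts collected in Appendix E. The constant differs between the two updates, so replacing Adam by the sign update changes the answer even in this model.

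### 2.3 Testing and Extrapolating a Scaling Law

Fix a surge law $\epsilon_0$. A problem *passes the test* on a set $S$ of batch sizes if $\frac12\le\epsilon_{opt}/\epsilon_0\le2$ on $S$. The largest overestimate that remains possible at $B$ is

$$\operatorname{Err}_d(S,B)=\sup\frac{\epsilon_0(B)}{\epsilon_{opt}(B)},$$

where the supremum is over problems in dimension $d$ that pass the test on $S$.

**Theorem 5.** *Fix $R>1$ and $\nu>0$. As $d\to\infty$,*

$$\inf_{\substack{1\in S\subset I\\ |S|\le\nu\ln d}}\ \sup_{B\in I}\operatorname{Err}_d(S,B)=d^{\max\{0,\,1-\nu/\gamma\}+o(1)}.$$

Thus $\gamma\ln d$ is also the threshold number of tests for excluding an overestimate by a power of $d$ inside the range. Beyond the range, even testing all of $I$ cannot exclude one.

**Theorem 6.** *Fix $B>R>1$. As $d\to\infty$,*

$$\operatorname{Err}_d(I,B)=d^{\vartheta+o(1)},\qquad \vartheta=1-\frac1{K(\kappa)}J\Big(\arcsin\frac{R-z_0}{B-z_0},\kappa\Big).$$

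*The exponent satisfies $\vartheta>\frac2\pi\arccos(R/B)$, and it tends to this value as $R\to\infty$ with $B/R$ fixed.*

Both theorems are proved in Appendix G. The problems in their lower bounds satisfy $\epsilon_{opt}=(1+o(1))\epsilon_0$ on the tested set. Replacing the tolerance 2 by any constant greater than one therefore changes neither result.

### 2.4 Summary

In the one-step Gaussian model, as $d\to\infty$:

1. The small-batch law is uniformly accurate for $\delta\ll d^{-1/3}$. The first, second and third surges become possible at $\delta\asymp d^{-1}$, $d^{-1/3}$ and $d^{-1/5}$.
2. On a fixed range, the maximum number of surges and the threshold number of tests are both asymptotic to $\gamma\ln d$.
3. One doubling beyond a wide tested range has a worst-case error exponent just above $2/3$.

## 3 An Example

The second surge needs only two kinds of coordinates. Consider the sign update with $d=2m$ and all $\sigma_i=1$. Give $m$ coordinates the mean $\rho$ and the others the mean $2\rho$. Let $H=hh^T+\mathrm{Id}$, where $h_i=-1$ on the second group and

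$$h_i=\mathcal E(2\rho\sqrt{B_*})/\mathcal E(\rho\sqrt{B_*})$$

on the first. The two groups then cancel exactly in $h^T\mathbb E[V]$ at $B=B_*$.

Since $\mathcal E(s)=\sqrt{2/\pi}\,(s-s^3/6+\cdots)$, to leading order

$$\epsilon_{opt}(B)\ \propto\ \frac{\sqrt B}{7+\frac2\pi m\rho^6B(B-B_*)^2}.$$

Eq 5 gives the same expression with $(B-B_*)^2$ replaced by $B_*^2$. The table evaluates these two leading-order expressions for $m=10^{10}$, $\rho^2=10^{-7}$ and $B_*=10^5$.

| $B$ | $1$ | $10^2$ | $2\cdot10^4$ | $10^5$ | $2\cdot10^5$ |
|---|---|---|---|---|---|
| $\epsilon_{opt}$ | 0.14 | 0.75 | 0.17 | 45 | 0.035 |
| $\epsilon_{lin}$ | 0.14 | 0.75 | 0.11 | 0.050 | 0.035 |

At the second peak $\delta=0.04$, and linearizing $\mathcal E$ changes each coordinate's mean by less than one percent. The predicted learning rate is nevertheless wrong by a factor of about 900.

## 4 Discussion

The examples use cancellations along directions of large curvature, and some such curvature is necessary. The dimension enters our upper bounds only through Eq 10 below. They therefore remain true with $d$ replaced by the largest eigenvalue of $\operatorname{diag}(H)^{-1/2}H\operatorname{diag}(H)^{-1/2}$. In that form, Theorem 1(a) is a sufficient condition for the surge law on an individual problem.

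The lower bounds are worst-case results. They do not contradict the measurements in [2] or show that neural networks typically have several surges. They show that a stronger theorem needs assumptions beyond a quadratic loss and independent Gaussian noise. The examples for Theorem 1 satisfy the small-batch condition of [2]. Those for Theorems 4–6 also use coordinates with high signal-to-noise ratio.

We make no claim about learning rates tuned over a whole run. Our Adam model omits parameter movement while the moments accumulate, and our constants are not uniform in $t$.

## 5 Related Work

The one-step criterion is from [1]. The Gaussian sign model, its exact optimal learning rate and the surge law are from [2], which is the closest work. Su [4] extended that calculation to Adam's stabilizer and moving averages through approximations, including mean-field ones. Naganuma et al. [5] derived noise scales for sign and spectral descent from a one-step bound with identity curvature.

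For whole runs, Malladi et al. [6] derived square-root scaling from a stochastic differential equation. Wang et al. [7] obtained a peak learning rate with a $\sqrt B$ branch and a $B^{-1/2}$ branch in a continuous model of signSGD with diagonal features. Dang, Wen and Malladi [8] found that no tested rule for Muon transfers consistently across settings, and related this to direction-dependent scaling on a noisy quadratic. To our knowledge, earlier work gives neither the thresholds in Theorem 1 nor sharp bounds on the number of surges, the number of tests or the extrapolation error.

Our tools from approximation theory are classical. We use Zolotarev's extremal functions [9, 10]. The comparison with Blaschke products follows the ideas of Fisher and Micchelli on widths of analytic functions [11]. Harmonic measure is the standard tool for quantifying analytic continuation [12, 13]. Our contribution is the two-sided reduction to this theory in Lemmas 2 and 3. In spirit, the constructions resemble the prescribed generalization curves of Chen et al. [14].

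## 6 Conclusion

For one-step sign and Adam updates under independent Gaussian noise, the surge law holds uniformly up to the scale $\delta\asymp d^{-1/3}$ and no further. Without the small-batch condition, the number of surges on a fixed range can grow logarithmically with the dimension. We found the exact constant in this growth and the exact exponents for testing and extrapolating the law.

## Appendix A: Mean and Variance of the Update

Let $U(g)=\sum a_\tau g_\tau/(\sum b_\tau g_\tau^2)^{1/2}$. This function is odd, bounded and invariant under positive scaling, and $U(\mathbf 1)=1$. Thus $\mathcal E(s)$ and $v(s)$ are the mean and variance of $U(s\mathbf 1+Z)$, where $Z$ is standard Gaussian in $\mathbb R^t$. Both functions are smooth and bounded, $\mathcal E$ is odd, and $v$ is even and positive.

We use the identity $y^{-1/2}=\sqrt{2/\pi}\int_0^\infty e^{-u^2y/2}du$. For $g\sim\mathcal N(s,1)$,

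$$\mathbb E\,e^{-\beta g^2/2}=\frac{e^{-s^2\beta/(2+2\beta)}}{\sqrt{1+\beta}},\qquad \mathbb E\,ge^{-\beta g^2/2}=\frac s{1+\beta}\,\mathbb E\,e^{-\beta g^2/2}.$$

Fubini's theorem gives

$$\mathcal E(s)=s\int_0^\infty A(u)e^{-s^2\lambda(u)}du,\tag{8}$$

where

$$A(u)=\sqrt{\frac2\pi}\Big(\sum_\tau\frac{a_\tau}{1+b_\tau u^2}\Big)\prod_\tau(1+b_\tau u^2)^{-1/2},\qquad \lambda(u)=\frac12\sum_\tau\frac{b_\tau u^2}{1+b_\tau u^2}.$$

Here $A$ is positive and integrable, and $\lambda$ increases from $0$ to $t/2$. Therefore

$$\mathcal E(s)=\sum_{j\ge0}c_js^{2j+1},\qquad c_j=\frac{(-1)^j}{j!}\int_0^\infty A\lambda^j\,du\ne0.$$

For $s\ge0$ we also have

$$\mathcal E(s)\asymp\min(s,1),\qquad |s\mathcal E'(s)|\le C.\tag{9}$$

The first estimate follows from positivity, $c_0>0$ and $\mathcal E(\infty)=1$. For the second, differentiate Eq 8 and use $ye^{-y}\le e^{-y/2}$. This gives $|s\mathcal E'(s)|\le\mathcal E(s)+2\sqrt2\,\mathcal E(s/\sqrt2)$.

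Finally, for $x\in\mathbb C^d$, the triangle and Cauchy–Schwarz inequalities give

$$\|H^{1/2}x\|^2\le d\sum_iH_{ii}|x_i|^2.\tag{10}$$

## Appendix B: Proof of Theorem 1

**Approximation.** For fixed $n\ge0$, let $\mathcal E_n(s)=\sum_{j<n}c_js^{2j+1}$ and

$$D_n(B)=v(0)\operatorname{tr}H+\big\|H^{1/2}\big(\mathcal E_n(\sqrt Br_i)\big)_i\big\|^2.$$

This is a polynomial in $B$ of degree at most $\max(0,2n-1)$.

For small $\delta=\delta(B)$, each truncation error is $O(\delta^{n+1/2})$, and $Q=(1+O(\delta))v(0)\operatorname{tr}H$. Eqs 4 and 10 and the triangle inequality yield

$$|\sqrt D-\sqrt{D_n}|\le C\sqrt{\operatorname{tr}H}\,\big(\delta+\sqrt{d\delta^{2n+1}}\big).$$

We have $D_n\ge v(0)\operatorname{tr}H$. All summands of $N$ are nonnegative, so $N=(1+O(\delta))N_0\sqrt B$ with $N_0=c_0\sum\mu_ir_i$. Hence, whenever the error term is small,

$$\epsilon_{opt}(B)=\Big(1+O\big(\delta+\sqrt{d\delta^{2n+1}}\big)\Big)\frac{N_0\sqrt B}{D_n(B)}.\tag{11}$$

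The denominator of Eq 5 differs from $D_1$ by $c_0^2B\sum H_{ii}r_i^2=O(\delta\operatorname{tr}H)$. This proves (a).

**Upper bound in (b).** Take $n=k-1$, so that the relative error in Eq 11 is $o(1)$. If there were $k$ surges at level $a$, the polynomial $N_0x-2aD_n(x^2)$ would have at least $2k$ positive roots. It has at most $2k$ monomials, so Descartes' rule of signs allows at most $2k-1$.

**Lower bound in (b).** Write $\delta=\delta_d$ and

$$P(x)=x\prod_{j=1}^{k-1}\Big(x^2-\frac{j^2}{k^2}\Big)=\sum_{j<k}p_jx^{2j+1}.$$

Choose $h_1,\dots,h_k$ to solve

$$\sum_{l=1}^kh_l(l/k)^{2j+1}=\delta^{k-1-j}p_j/c_j,\qquad 0\le j<k.$$

The matrix is a fixed invertible Vandermonde matrix up to column scaling, so $h_l=O(1)$.

Let $m=\lfloor d/k\rfloor$. For each $l$, take $m$ coordinates with mean $\sqrt\delta\,l/k$ and coefficient $h_l$. Give any remaining coordinates mean and coefficient zero. Let $h\in\mathbb R^d$ collect the coefficients, and set $\sigma_i=1$ and $H=hh^T+\mathrm{Id}$.

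The interval in the theorem is then $0<B\le1$. Uniformly in $x=\sqrt B\le1$,

$$h^T\mathbb E[V]=m\delta^{k-1/2}\big(P(x)+O(\delta)\big),\qquad D=(h^T\mathbb E[V])^2+O(d).$$

Since $d\delta^{2k-1}\to\infty$, we obtain $D/(m^2\delta^{2k-1})\to P(x)^2$. After normalization by a factor independent of $B$, the curve $\epsilon_{opt}$ thus converges pointwise to $x/P(x)^2\in(0,\infty]$.

This limit is finite at $x=(2j-1)/(2k)$ for $1\le j\le k$. Choose the level $a$ above these $k$ values. The limit is infinite at $x=j/k$ for $1\le j<k$. It also exceeds any prescribed multiple of $a$ at a sufficiently small fixed $x>0$. Finally, for each $d$ we have $\epsilon_{opt}(B)\to0$ as $B\to0$, which supplies the leftmost point. These points give $k$ surges. ∎

## Appendix C: Proof of Lemma 2

After changing the signs of coordinates, assume that all $r_i\ge0$. We have $V_i=U(r_i\mathbf 1+\xi)$, where $\xi$ has density $(B/2\pi)^{t/2}e^{-B|\xi|^2/2}$. Replacing $B$ by $z$ extends all moments holomorphically to $\operatorname{Re}z>0$. Denote the extended expectation by $\mathbb E_z$; it satisfies $\mathbb E_z1=1$.

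We first show that, on compact subsets of $\Pi$ and uniformly in $r_i$,

$$|\mathbb E_z[V_i]-1|^2\le Cv(r_i).\tag{12}$$

**Sign update.** Craig's formula for the Gaussian tail states that

$$q(x):=\operatorname{erfc}\sqrt x=\frac2\pi\int_0^{\pi/2}e^{-x/\sin^2\phi}d\phi.$$

With $s=r_i^2/2$, we have $1-\mathbb E_z[V_i]=q(zs)$ and $v(r_i)=q(s)(2-q(s))\ge q(s)$. For $\operatorname{Re}z\ge1/2$, Cauchy–Schwarz gives $|q(zs)|^2\le q(s)$, which proves Eq 12. The monotonicity of $N$ and $Q$ follows because $q$ decreases.

**Adam.** For $t\ge2$, the function $U$ is real analytic and nonconstant on the connected set $\mathbb R^t\setminus\{0\}$. Its Taylor series at $\mathbf 1$ therefore has a first nonconstant homogeneous term $T$, of some degree $j\ge1$. Since $U$ is bounded, $|U(\mathbf 1+x)-1|\le C|x|^j$ wherever it is defined.

By scale invariance and dominated convergence, $r^{2j}v(r)\to\operatorname{Var}T(Z)>0$ as $r\to\infty$. Thus $v(r)\asymp(1+r)^{-2j}$, and for all $r\ge0$,

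$$|U(r\mathbf 1+\xi)-1|\le C(1+|\xi|^j)\sqrt{v(r)}.$$

Integrate this bound and its square against the modulus of the complex density. We obtain Eq 12 and $|\mathbb E_z(V_i-1)^2|\le Cv(r_i)$. Together they give $|Q(z)|\le CQ(1)$.

**Both cases.** Eqs 10 and 12 imply $\|F(z)-F(1)\|^2\le Cd\,Q(1)$. Hence $\|F(z)\|^2\le Cd\,D(1)$.

Eq 8 gives

$$|N(z)|\le\sqrt{|z|/\operatorname{Re}z}\;N(\operatorname{Re}z).$$

Eq 9 gives $N(B)\asymp N(1)$ for $B$ in any compact subset of $(0,\infty)$. These prove the bounds on $N$. ∎

## Appendix D: Proof of Lemma 3

Let $m=\lfloor(d-1)/2\rfloor$. Put $f=w_0\Phi$, where $w_0(B)=\sqrt B/(1+B)^3$ for the sign update and $w_0(B)=B/(1+B)^2$ for Adam.

We will choose the ratios $r_i$ of at most $m+1$ coordinates, and a linear form $X$ in their updates, such that

$$\mathbb E(X-f(B))^2=o(d^{\eta-1})\tag{13}$$

uniformly in $\Phi$ and $B\in[1,R']$. Neither the ratios nor the coefficients depend on $B$.

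### D.1 From the linear form to a problem

Take $m$ further coordinates with $\sigma_i=1$ and $\mu_i=r>0$, where $r^2=v(0)/(c_0^2m\mathcal B_{noise})$. Let $Y=(mv(0))^{-1/2}\sum V_i$, summed over these coordinates. Then

$$\mathbb E[Y^2]=1+B/\mathcal B_{noise}+O(1/d).$$

Give the coordinates of $X$ the values $\sigma_i=\tau$ and $\mu_i=\tau r_i$. Give any unused coordinates $\mu_i=0$ and $\sigma_i=1$. Define the positive definite matrix $H$ by

$$V^THV=Y^2+d^{1-\eta}X^2+\tau\|V\|^2.$$

Choose $\tau>0$ sufficiently small, depending on $d$ and $\Phi$. Then $N=(1+o(1))mc_0r^2\sqrt B$. By Eq 13 and the triangle inequality in $L^2$,

$$\sqrt D=\sqrt{1+B/\mathcal B_{noise}+d^{1-\eta}f(B)^2}+o(1).$$

Multiplying $H$ by a constant gives Eq 6 with $w=w_0^2/(1+B/\mathcal B_{noise})$. It remains to prove Eq 13.

### D.2 The sign update

Define the inverse Laplace transform

$$g(s)=\frac1{2\pi i}\int_{\operatorname{Re}z=1/2}\frac{\Phi(z)e^{zs}}{(1+z)^3}dz.$$

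On and to the right of this line, $|\Phi|\le1$. Thus $g$ is real and continuously differentiable, $g(0)=0$, and $|g'(s)|\le Ce^{s/2}$ with an absolute constant. The function $\Psi(s)=\sqrt{\pi s}\,g(s)$ therefore satisfies $|\Psi'(s)|\le C\sqrt s\,e^{s/2}$.

Since $\partial_sq(Bs)=-\sqrt{B/(\pi s)}\,e^{-Bs}$, integration by parts gives, for $B\ge1$,

$$\int_0^\infty\Psi'(s)q(Bs)\,ds=\sqrt B\int_0^\infty g(s)e^{-Bs}ds=f(B).$$

Let $\Delta=4\ln d/m$ and $s_i=i\Delta$. For $1\le i\le m$, set $r_i=\sqrt{2s_i}$ and $h_i=\Psi(s_i)-\Psi(s_{i-1})$. Put $X'=\sum h_i(1-V_i)$.

We have $\mathbb E(1-V_i)=q(Bs_i)\le e^{-s_i}$ and $|h_i|\le C\Delta\sqrt{s_i}\,e^{s_i/2}$. Hence

$$\operatorname{Var}X'\le2\sum_i h_i^2e^{-s_i}=O(\ln^3d/d).$$

For $s\in(s_{i-1},s_i]$ we have $|q(Bs)-q(Bs_i)|\le C\Delta s^{-1/2}e^{-s}$. Therefore

$$|\mathbb E[X']-f(B)|\le C\Delta\int_0^\infty e^{-s/2}ds+C\int_{4\ln d}^\infty\sqrt s\,e^{-s/2}ds=O(\ln d/d).$$

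Finally, set $X=\sum h_i(V_0-V_i)$, using one more coordinate. As $r_0\to\infty$, $X\to X'$ in $L^2$ uniformly in $B\ge1$. A sufficiently large $r_0$ gives Eq 13.

### D.3 Adam

**The transform of the mean response.** For $0<\operatorname{Re}p<1/2$, Eq 8 gives

$$M(p):=\int_0^\infty\mathcal E(\sqrt x)x^{-p-1}dx=\Gamma(\tfrac12-p)\int_0^\infty A\lambda^{p-1/2}du.$$

Substitute $\lambda(u)=\frac t2e^{-y}$. Then

$$M(p)=\Gamma(\tfrac12-p)(t/2)^{p-1/2}\int_0^\infty\chi(y)e^{-py}dy,\qquad \chi(y)=e^{y/2}A(u(y))|u'(y)|.$$

The function $\chi$ is smooth on $(0,\infty)$. Its behavior at the endpoints is as follows.

- Near $y=0$, $u^{-2}$ is an analytic function of $y$ with a simple zero. Also, $A$ equals $u^{-t-2}$ times a positive analytic function of $u^{-2}$. Hence $\chi(y)=y^{(t-1)/2}\chi_0(y)$, with $\chi_0$ analytic and $\chi_0(0)>0$.
- Near $y=\infty$, $u$ is an analytic function of $e^{-y/2}$ with a simple zero. Hence $\chi$ is analytic in $e^{-y/2}$, and $\chi$ and all its derivatives are bounded there.

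Let $\chi_1$ be the Taylor polynomial of $e^y\chi_0(y)$ of degree $t+1$. The remainder $\chi-y^{(t-1)/2}e^{-y}\chi_1$ can be integrated by parts $t+1$ times without boundary terms. Its transform is therefore $O(|p|^{-t-1})$ on each fixed vertical line in the strip. Along such a line, as $|p|\to\infty$,

$$\int_0^\infty\chi(y)e^{-py}dy\sim\chi_0(0)\,\Gamma(\tfrac{t+1}2)(p+1)^{-(t+1)/2}.$$

The holomorphic function $M$ is positive for real $p$, so it has at most countably many zeros. Fix $\alpha\in(0,\eta/6)$ such that none lies on the line $p=\alpha+i\xi$. Stirling's formula then gives

$$|M(\alpha+i\xi)|\ge c(1+|\xi|)^{-t-1}e^{-\pi|\xi|/2}.\tag{14}$$

**Deconvolution.** In the sector $|\arg z|\le\pi/2+\phi$, each factor of $\Phi$ has squared modulus at most $(1+\sin\phi)/(1-\sin\phi)$. There are at most $\nu\ln d$ factors. For a small fixed $\phi>0$, we thus have $|f(z)|\le Cd^\alpha\min(|z|,|z|^{-1})$ in this sector.

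Let $\tilde f(p)=\int_0^\infty f(x)x^{-p-1}dx$. Rotating the contour to the ray $\arg z=-\operatorname{sign}(\xi)(\pi/2+\phi)$ gives

$$|\tilde f(\alpha+i\xi)|\le Cd^\alpha e^{-(\pi/2+\phi)|\xi|}.$$

By Eq 14, the integral

$$h(s)=\frac1{2\pi}\int_{\mathbb R}\frac{\tilde f(\alpha+i\xi)}{M(\alpha+i\xi)}s^{-\alpha-i\xi}d\xi$$

converges absolutely. It is real by conjugate symmetry, and $|h(s)|\le Cd^\alpha s^{-\alpha}$. Fubini's theorem, justified by Eq 9, and Mellin inversion give

$$\int_0^\infty\mathcal E(\sqrt{Bs})\,h(s)\frac{ds}s=f(B).\tag{15}$$

**Discretization.** By Eq 9, the part of this integral outside $[d^{-2},d^{1/\alpha}]$ is $O(d^{3\alpha-1})$. Split that interval into $m$ cells of equal logarithmic length $\Delta=O(\ln d/d)$.

Choose $r_i>0$ with $r_i^2$ in the $i$-th cell. Let $h_i$ be the integral of $h(s)\,ds/s$ over that cell, so that $|h_i|\le Cd^{3\alpha}\Delta$. For $X=\sum h_iV_i$, Eqs 9 and 15 yield

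$$|\mathbb E[X]-f(B)|\le Cd^{3\alpha}(m\Delta^2+d^{-1}),\qquad \operatorname{Var}X\le Cd^{6\alpha}m\Delta^2.$$

Thus $\mathbb E(X-f(B))^2=O(d^{6\alpha-1}\ln^2d)$. Since $6\alpha<\eta$, Eq 13 follows. ∎

## Appendix E: Classical Facts about Blaschke Products

Let $\Omega\supset I$ be either $\Pi$ or an open disc with real center. A Blaschke product of degree $n$ on $\Omega$ is a product of $n$ Möbius maps from $\Omega$ onto the unit disc.

Let $\varphi$ map $\Omega\setminus I$ conformally onto the annulus $e^{-W_\Omega}<|\varphi|<1$, with $\partial\Omega$ corresponding to the unit circle. The harmonic measure of $I$ is $\omega_\Omega=-\ln|\varphi|/W_\Omega$. We omit the subscript when $\Omega=\Pi$.

**Explicit values.** Put $\zeta=(z-z_0)/(1-z_0)$. The Schwarz–Christoffel map

$$\zeta\mapsto\int_0^\zeta\frac{dx}{\sqrt{(1-x^2)(1-\kappa^2x^2)}}$$

sends the first quadrant onto a rectangle of width $K(\kappa)$ and height $K(\sqrt{1-\kappa^2})$ [9]. The imaginary axis goes to its left side, and $[1,1/\kappa]$ goes to its right side. Consequently,

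$$2W=\frac1\gamma,\qquad \omega(B)=\frac1{K(\kappa)}J\Big(\arcsin\frac{R-z_0}{B-z_0},\kappa\Big)\quad(B>R).\tag{16}$$

For $0<\tau<1$, the maps $\zeta\mapsto(\zeta+\tau)/(1+\tau\zeta)$ send the right half-plane onto discs compactly contained in it. They tend to the identity as $\tau\downarrow0$. Along the corresponding discs $\Omega\uparrow\Pi$, conformal invariance and Eq 16 give $W_\Omega\to W$ and $\omega_\Omega(B)\to\omega(B)$.

**Zolotarev's theorem** ([9]; for the bound, [10, Section 3]). *For every $n\ge1$ there is a Blaschke product $Z_n$ of degree $n$ on $\Omega$, real on $I$ and with all zeros in $I$, that attains its maximum modulus on $I$ with alternating signs at $n+1$ points. It satisfies*

$$\max_I|Z_n|\le2e^{-nW_\Omega}.\tag{17}$$

The sources treat the right half-plane and $I=[a,b]$. There $\max_I|Z_n|^2$ is the Zolotarev number of $[-b,-a]$ and $[a,b]$. A real Möbius map gives the form above.

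**Two lower bounds.** Let $\Phi$ be a Blaschke product of degree $n$ with all zeros in $I$. The quotient $\Phi/\varphi^n$ has no zeros in $\Omega\setminus I$. On $\partial\Omega$ it has modulus one and winding number zero. Therefore $\ln|\Phi/\varphi^n|$ has mean zero on each concentric circle of the annulus. Approaching the inner circle gives

$$\max_I|\Phi|\ge e^{-nW_\Omega}.\tag{18}$$

For $\Phi=Z_n$, Eq 17 and the maximum principle show that the harmonic function $\ln2-\ln|Z_n/\varphi^n|$ is nonnegative. Its circular means equal $\ln2$. Harnack's inequality bounds it at each fixed $B\in\Omega\setminus I$, independently of $n$. Hence

$$|Z_n(B)|\ge c_B\,e^{-nW_\Omega\omega_\Omega(B)}.\tag{19}$$

## Appendix F: Proof of Theorem 4

**Lower bound.** Fix $\eta\in(0,1/2)$. Apply Lemma 3 with $R'=R$ and $\Phi=Z_n$, where $n=\lfloor(1-2\eta)\gamma\ln d\rfloor$.

At the $n$ zeros of $Z_n$, we have $\epsilon_{opt}=(1+o(1))\epsilon_0$. These zeros interlace the $n+1$ extremal points. At those points, Eqs 16 and 18 give $d^{1-\eta}Z_n^2\ge d^\eta$, so $\epsilon_{opt}=O(d^{-\eta})$. There are thus $n$ surges for large $d$. Let $\eta\downarrow0$.

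**Upper bound.** Suppose a problem has $k\ge2$ surges in $I$. Rescale the batch size so that $y_1=1$. The points $y_1,x_1,\dots,y_k,x_k$ still lie in $I$. Scale $(\mu,\sigma)$ to make $N(1)=1$, and scale $H$ to make the level $a=1$. Then $D(1)\le1/3$.

Put $\tilde D=D$ for Adam and $\tilde D=F^TF$ for the sign update. In both cases $\tilde D$ is holomorphic on $\Pi$, and

$$\tilde D(y_j)\le\tfrac13N(y_j),\qquad \tilde D(x_j)\ge\tfrac23N(x_j),\qquad 1\le j\le k.$$

For the sign update, the second inequality uses $Q(x_j)\le Q(1)\le1/3\le N(x_j)/3$.

Fix a disc $\Omega\supset I$ with real center and with closure in $\Pi$. Consider $f=\tilde D-N/2$. By Lemma 2, $|f|<Cd$ on $\overline\Omega$. At the $2k$ points, $f$ alternates in sign and has modulus at least some $c>0$. Neither constant depends on $d$ or on the problem.

Let $Z_{2k-2}$ be the Zolotarev product on $\Omega$. By Rouché's theorem, $f-Cd\,Z_{2k-2}$ has exactly $2k-2$ zeros in $\Omega$. If $2Cd\,e^{-(2k-2)W_\Omega}<c$, then Eq 17 shows that this function still alternates at the $2k$ points. It would then have at least $2k-1$ zeros, a contradiction. Therefore

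$$k\le\frac{\ln d}{2W_\Omega}+O(1).$$

Let $d\to\infty$ and then $\Omega\uparrow\Pi$. Eq 16 gives the constant $\gamma$. ∎

## Appendix G: Proofs of Theorems 5 and 6

**A common reduction.** Suppose a problem passes the test on a set $S$ with $1\in S\subset I$. Scaling $(H,\mu,\sigma)$ by a common factor preserves $\epsilon_{opt}$, so assume $N(1)=1$. By Lemma 2, $D\le C$ on $S$. On any fixed interval $[1,R']$ we also have $N\asymp1$ and $Q\le C$. Hence, on that interval,

$$\frac{\epsilon_0(B)}{\epsilon_{opt}(B)}\le C\big(1+\|F(B)\|^2\big).\tag{20}$$

Fix a disc $\Omega\supset[1,R']$ with real center and with closure in $\Pi$. For every real unit vector $u$, the function $f=u^TF$ satisfies

$$|f|\le C\sqrt d\ \text{ on }\overline\Omega,\qquad |f|\le C\ \text{ on }S.\tag{21}$$

**Upper bound in Theorem 5.** Take $R'=R$ and $n=\lfloor\nu\ln d\rfloor$. In the Hardy space $\mathcal H^2(\Omega)$, let $\mathcal P$ be the orthogonal complement of $Z_{n-1}\mathcal H^2(\Omega)$. This space has dimension $n-1$.

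Choose $\zeta_1,\dots,\zeta_{n-1}\in I$ to maximize the modulus of the evaluation determinant of a basis of $\mathcal P$. The maximum is nonzero, because linearly independent analytic functions remain independent on $I$. Cramer's rule gives

$$|p(B)|\le\sum_j|p(\zeta_j)|\qquad(p\in\mathcal P,\ B\in I).$$

Take $S=\{1,\zeta_1,\dots,\zeta_{n-1}\}$, which does not depend on the problem.

Decompose $f=p+Z_{n-1}g$ orthogonally, with $p\in\mathcal P$. Multiplication by $Z_{n-1}$ is an isometry, so $\|g\|_{\mathcal H^2}\le C\sqrt d$. Point evaluations on $I$ are uniformly bounded. Eq 17 therefore gives $|f-p|\le C\sqrt d\,e^{-nW_\Omega}$ on $I$. With Eq 21, this yields

$$\max_I|f|\le Cn\big(1+\sqrt d\,e^{-nW_\Omega}\big).$$

Take the supremum over $u$ and use Eq 20. We obtain

$$\sup_{B\in I}\operatorname{Err}_d(S,B)\le C(\ln d)^2\big(1+d^{1-2\nu W_\Omega}\big).$$

Let $d\to\infty$ and then $\Omega\uparrow\Pi$.

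**Lower bound in Theorem 5.** Given $S$, apply Lemma 3 to the Blaschke product whose zeros are the points of $S$. The resulting problem satisfies $\epsilon_{opt}=(1+o(1))\epsilon_0$ on $S$. By Eqs 16 and 18, $\max_I\Phi^2\ge d^{-\nu/\gamma}$. Its largest overestimate on $I$ is therefore at least

$$c\big(1+d^{1-\eta-\nu/\gamma}\big),$$

uniformly in $S$. Let $\eta\downarrow0$. This completes the proof of Theorem 5.

**Upper bound in Theorem 6.** Take $S=I$ and $R'=B$. Apply the maximum principle to the subharmonic function $\ln|f|$ on $\Omega\setminus I$. Eq 21 gives

$$|f(B)|^2\le Cd^{1-\omega_\Omega(B)}.$$

Take the supremum over $u$, use Eq 20, and let $d\to\infty$ and then $\Omega\uparrow\Pi$. By Eq 16, the limiting exponent is $1-\omega(B)=\vartheta$.

**Lower bound in Theorem 6.** Apply Lemma 3 with $R'=B$ and $\Phi=Z_n$, the Zolotarev product for $I$ on $\Pi$, where $n=\lceil\gamma\ln d\rceil$. Then $e^{-2nW}\asymp1/d$.

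On $I$, Eq 17 gives $d^{1-\eta}Z_n^2=O(d^{-\eta})$, so $\epsilon_{opt}=(1+o(1))\epsilon_0$ uniformly there. At $B$, Eq 19 gives

$$\frac{\epsilon_0(B)}{\epsilon_{opt}(B)}\ge c\,d^{1-\eta-\omega(B)}.$$

Let $\eta\downarrow0$.

**The exponent.** The integrand of $J$ is strictly increasing on $[0,\pi/2]$, so $J(\phi,\kappa)/K(\kappa)<2\phi/\pi$ for $0<\phi<\pi/2$. Also $(R-z_0)/(B-z_0)\le R/B$. These inequalities give $\vartheta>\frac2\pi\arccos(R/B)$. As $R\to\infty$ with $B/R$ fixed, $\kappa\to0$ and both become equalities in the limit. ∎
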